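\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof of the Newton Method for
Multiobjective Optimization Problems of Interval-Valued Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Mondal, Ghosh, and Kim
that the accumulation points of their Newton method for \emph{multiobjective
interval optimization problems} (MIOPs) are Pareto critical. We first show that,
for all steps below a locally uniform threshold, the Newton model bounds the
difference quotients of the objectives from above. The theorem then follows by
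taking a limit in one chain of inequalities. The proof needs no case
distinction, no limit of search directions, and no continuity theorem for the
optimal value of the subproblem. Finally, an example shows how the strict
inequality in the definition of criticality has to be read.

\medskip
\noindent\textbf{Keywords:} Multiobjective optimization, Interval optimization,
Newton method, Armijo rule, Pareto critical points
\end{abstract}

\section{Introduction}\label{sec:intro}
When several criteria compete and their data are known only within bounds, each
criterion can be modeled by an \emph{interval-valued map} (IVM). A descent method
must then lower both endpoints of every objective at once. The basic guarantee
for such a method is that its iterates accumulate only at Pareto critical points.

Mondal, Ghosh, and Kim \cite[Theorem 4.1]{MGK} gave this guarantee for a Newton
method with an Armijo-like line search. Our objective is to prove their theorem
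more simply and with no additional hypothesis. We begin with the related work.

\subsection{Literature Survey}
For real-valued objectives, Fliege and Svaiter \cite{FS} studied the
multiobjective steepest descent method, and Fliege et al.\ \cite{FDS} the Newton
method. Mondal and Ghosh \cite{MG} extended the former to IVMs, and Mondal et al.\
\cite{MGK} the latter. The proof in \cite{MGK} is the only one we know for that
method. It follows the pattern of \cite{FS}, in which one argues separately
according to whether the step lengths tend to zero. The same pattern is used for
variable metric methods by Chen et al.\ \cite[Theorem 1]{CLY}.

A second classical technique bounds the step lengths from below by means of a
quadratic upper estimate of the objective; see Armijo \cite{Armijo}. The closest
model for our argument is the analysis of the scalar damped Newton method in Boyd
and Vandenberghe \cite[Section 9.5.3]{BV}, where the ratio of the lower and upper
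curvature bounds is shown to be an acceptable step. Complexity bounds for
multiobjective Armijo methods are given by Fliege et al.\ \cite{FVV} and Lapucci
\cite{Lapucci}. Recently, Jayswal and Sunidhi \cite{JS} obtained a uniform step
bound and global convergence for a different interval algorithm, the proximal
gradient method. They assume Lipschitz gradients, use a fixed quadratic term, and
also establish the continuity of the solution and the value of their subproblem.

\subsection{Motivation and Work Done}
The proof in \cite{MGK} rests on a characterization of criticality by the Newton
subproblem, a bound on its solution, the continuity of its optimal value, and a
pointwise existence theorem for the step length. It then splits into two cases.
In the harder case, one extracts a convergent sequence of directions, extracts
again to fix an objective that fails the line search, and passes to the limit in
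the failed test. We combine the second technique above with a direct limit
argument, as follows.
\begin{enumerate}
\item[(i)] We prove a quadratic upper estimate for the boundary functions of an
IVM, without assuming that these functions are differentiable.
\item[(ii)] We absorb its error term into the quadratic term of the Newton model.
This one inequality shows that the line search ends and that its steps are
locally bounded away from zero. The harder case therefore never occurs.
\item[(iii)] We compare the Newton direction with an arbitrary \emph{fixed} vector
before taking the limit. Thus we need the continuity of the explicit model only,
and not that of its minimum or its minimizer.
\end{enumerate}
No result of \cite{MGK} is used. Apart from compactness, our only tool is the mean
value inequality in one real variable.

\subsection{Delineation}
Section \ref{sec:prelim} fixes the notation and the hypotheses. Section
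\ref{sec:newton} recalls the method and bounds its step length, and Section
\ref{sec:conv} proves the theorem. Section \ref{sec:example} gives an example
concerning the definition of criticality, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
This section collects the definitions we need. We write $e_1,\ldots,e_n$ for the
standard basis of $\R^n$ and use the norm $\|v\|:=|v_1|+\cdots+|v_n|$. Neither the
method nor the theorem depends on the norm.

\subsection{Interval Analysis}
Let $I(\R)$ be the set of compact intervals. For $S=[\underline s,\overline s]$ and
$T=[\underline t,\overline t]$ in $I(\R)$ and $\lambda\in\R$, put
$S\oplus T:=\{s+t:s\in S,\ t\in T\}$ and $\lambda\odot S:=\{\lambda s:s\in S\}$. We
write $S\preceq T$ if $\underline s\le\underline t$ and $\overline s\le\overline t$.
An IVM $H=[\underline H,\overline H]$ has the two \emph{boundary functions}
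$\underline H$ and $\overline H$. Limits and continuity are understood endpoint by
endpoint, which agrees with $gH$-continuity in \cite{MGK}.

\begin{definition}[$gH$-difference and $gH$-derivatives \cite{SB,MGK}]
The $gH$-difference $S\ominus_{gH}T$ is the interval whose endpoints are
$\underline s-\underline t$ and $\overline s-\overline t$, in the appropriate order.
The $r$-th $gH$-partial derivative of an IVM $H$ is
\begin{equation}\label{eq:partial}
D_rH(x):=\lim_{p\to0}\tfrac1p\odot\bigl(H(x+pe_r)\ominus_{gH}H(x)\bigr).
\end{equation}
The $gH$-gradient $\nabla_{gH}H$ has entries $D_rH$, and the $gH$-Hessian
$\nabla^2_{gH}H$ has entries $D_sD_rH$.
\end{definition}

\begin{remark}
Let $H=[\min\{a,b\},\max\{a,b\}]$, where $a$ and $b$ have partial derivatives. For
small $p$, the endpoints of the quotient in \eqref{eq:partial} are the difference
quotients of $a$ and $b$. Hence $D_rH$ has endpoints $\partial_ra$ and
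$\partial_rb$. Applying this twice gives the formulas by which \cite{MGK} writes
$\nabla_{gH}H$ and $\nabla^2_{gH}H$ in terms of the derivatives of $\underline H$
and $\overline H$, whenever those derivatives exist.
\end{remark}

We use the mean value inequality in Dini's form (see \cite{Bruckner}): if all Dini
derivatives of a continuous function on an interval lie in $J\in I(\R)$, then so
do all its difference quotients. Let $h$ be a boundary function of $H$. Its
difference quotient is an endpoint of the quotient in \eqref{eq:partial}. So,
wherever $D_rH$ exists, $h$ is continuous in the direction $e_r$ and its Dini
derivatives in that direction lie in $D_rH$. Therefore,
\begin{equation}\label{eq:mv}
D_rH\subseteq J\text{ on the segment from $z$ to $z+pe_r$}
\quad\Longrightarrow\quad h(z+pe_r)-h(z)\in p\odot J.
\end{equation}

\subsection{Multiobjective Interval Optimization Problem}
Let $U\subseteq\R^n$ be open, and let $G_i=[\underline G_i,\overline G_i]:U\to I(\R)$
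for $i=1,\ldots,m$. The MIOP is
\begin{equation}\label{eq:miop}
\min_{x\in U}\ \bigl(G_1(x),\ldots,G_m(x)\bigr)^\top .
\end{equation}
The upper endpoints of the intervals $\nabla_{gH}G_i(x)^\top\odot v$ and
$\frac12\odot v^\top\odot\nabla^2_{gH}G_i(x)\odot v$ are
\[
\ell_i(x,v):=\sum_{r}\max\bigl(v_r\odot D_rG_i(x)\bigr)
\quad\text{and}\quad
q_i(x,v):=\tfrac12\sum_{r,s}\max\bigl(v_rv_s\odot D_sD_rG_i(x)\bigr).
\]
In \cite{MGK}, each $G_i$ is twice $gH$-continuously differentiable and locally
strongly convex, and has a positive definite $gH$-Hessian. Of these hypotheses, we
keep only the following, for every $i$.
\begin{enumerate}
\item[(A1)] $G_i$, all $D_rG_i$, and all $D_sD_rG_i$ exist and are continuous on $U$.
\item[(A2)] $q_i(x,v)>0$ for all $x\in U$ and $v\ne0$.
\end{enumerate}
The functions $\ell_i$ and $q_i$ are then continuous in $(x,v)$. They are positively
homogeneous in $v$, of degrees one and two, respectively.

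\begin{definition}[Pareto critical point \cite{MG,MGK}]\label{def:crit}
A point $x\in U$ is Pareto critical for \eqref{eq:miop} if no $v\in\R^n$ makes all
the intervals $\nabla_{gH}G_i(x)^\top\odot v$ strictly negative, that is, if
\[
\max_i\,\ell_i(x,v)\ge0\quad\text{for all }v\in\R^n .
\]
\end{definition}

\begin{remark}\label{rem:strict}
Here an interval is strictly negative, written $S\prec\mathbf 0$, if its upper
endpoint is negative. This is the meaning used in \cite[proof of Theorem
3.1(ii)]{MGK}, on which the convergence theorem there depends. The wording of
\cite[Definition 2.2(ii)]{MGK} would also allow $[-1,0]\prec\mathbf 0$. Section
\ref{sec:example} shows that the theorem is false under that reading.
\end{remark}

\section{Newton Method}\label{sec:newton}
In this section, we recall the direction and the line search of \cite{MGK} and
estimate both on an arbitrary nonempty compact set $K\subset U$. Choose
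$\rho\in(0,1]$ so that the compact set $K_\rho:=\{x+d:x\in K,\ \|d\|\le\rho\}$ lies in
$U$. There are constants $0<\mu\le L$ such that, for all $i,r,s$,
\begin{equation}\label{eq:const}
D_rG_i,\ D_sD_rG_i\subseteq[-L,L]\ \text{ on }K_\rho,
\qquad
q_i(x,v)\ge\mu\|v\|^2\ \text{ on }K\times\R^n .
\end{equation}
Indeed, take for $\mu$ the least value of the $q_i$ on $K\times\{v:\|v\|=1\}$, which
is positive by (A2), and then take $L$ large, using (A1).

\subsection{Computing Descent Direction}
The Newton model, denoted by $\psi\circ\phi_x(v)$ in \cite{MGK}, is the continuous
function
\[
Q(x,v):=\max_i\,\bigl(\ell_i(x,v)+q_i(x,v)\bigr).
\]
The Newton direction $v(x)$ is a minimizer of $Q(x,\cdot)$ over $\R^n$, and $\xi(x)$
is the minimum value. We do not need the minimizer to be unique. For $x\in K$, we
have $Q(x,0)=0$, while \eqref{eq:const} gives $Q(x,v)\ge\mu\|v\|^2-L\|v\|$. Hence the
minimum is attained, and, much as in \cite{MGK},
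\begin{equation}\label{eq:dir}
\xi(x)\le0\quad\text{and}\quad\|v(x)\|\le L/\mu .
\end{equation}

\subsection{Step Length}
Fix $\sigma,\eta\in(0,1)$. The step length at $x$ is the first $t$ among
$1,\eta,\eta^2,\ldots$ for which $x+tv(x)\in U$ and
\begin{equation}\label{eq:armijo}
f\bigl(x+tv(x)\bigr)\le f(x)+\sigma t\,\xi(x)
\quad\text{for all }f\in\{\underline G_1,\overline G_1,\ldots,\underline G_m,\overline G_m\}.
\end{equation}
The next lemma is the interval counterpart of the usual Taylor estimate.

\begin{lemma}\label{lem:taylor}
Let $f$ be a boundary function of $G_i$. If $x\in K$ and $\|d\|\le\rho$, then
\[
f(x+d)-f(x)\le\ell_i(x,d)+L\|d\|^2 .
\]
\end{lemma}

\begin{proof}
Go from $x$ to $x+d$ along the successive edges $d_1e_1,\ldots,d_ne_n$. This path has
length $\|d\|$, so it stays in $K_\rho$. Apply \eqref{eq:mv} edge by edge with
$H=D_rG_i$ and $J=[-L,L]$. It shows that, all along the path,
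\[
D_rG_i\subseteq D_rG_i(x)\oplus\bigl[-L\|d\|,\,L\|d\|\bigr].
\]
By \eqref{eq:mv} with $H=G_i$, the increment of $f$ along the $r$-th edge is
therefore at most $\max\bigl(d_r\odot D_rG_i(x)\bigr)+L\|d\|\,|d_r|$. Now sum over $r$.
\end{proof}

\begin{theorem}\label{thm:step}
At every $x\in K$, the step length exists and is at least $\tau:=\eta\rho\mu/L$.
\end{theorem}

\begin{proof}
Let $v:=v(x)$ and $0<t\le\rho\mu/L$. Then $\|tv\|\le\rho$ by \eqref{eq:dir}, so
$x+tv\in U$. Also, $tL\|v\|^2\le\mu\|v\|^2\le q_i(x,v)$ by \eqref{eq:const}. For each
$i$ and each boundary function $f$ of $G_i$, Lemma \ref{lem:taylor} gives
\[
\frac{f(x+tv)-f(x)}{t}\le\ell_i(x,v)+tL\|v\|^2\le Q(x,v)=\xi(x)\le\sigma\xi(x).
\]
Thus every $t\in(0,\rho\mu/L]$ satisfies \eqref{eq:armijo}. Since $\rho\mu/L\le1$, one
of the trial steps $1,\eta,\eta^2,\ldots$ lies in $[\tau,\rho\mu/L]$.
\end{proof}

The complete method is as follows.

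\begin{algorithm}[H]
\caption{Newton method of \cite{MGK} for the MIOP \eqref{eq:miop}}\label{alg}
\begin{description}
\item[Step 1] (Initialization) Take $x^0\in U$, $\sigma,\eta\in(0,1)$, a tolerance
$\epsilon\ge0$, and $k=0$.
\item[Step 2] (Direction) Find $v(x^k)$ and $\xi(x^k)$ by minimizing $Q(x^k,\cdot)$.
\item[Step 3] (Stopping condition) Stop if $\xi(x^k)>-\epsilon$.
\item[Step 4] (Step length) Let $t_k$ be the step length at $x^k$ given by
\eqref{eq:armijo}.
\item[Step 5] (Update) Put $x^{k+1}:=x^k+t_kv(x^k)$, increase $k$ by one, and return
to Step 2.
\end{description}
\end{algorithm}

Taking $K=\{x^k\}$ above shows that Steps 2 and 4 can always be carried out. The
choice $\epsilon=0$ switches off the stopping test.

\section{Convergence Analysis}\label{sec:conv}
We can now prove the theorem of \cite{MGK}. As there, it concerns infinite runs of
the method, and criticality refers to points of the domain $U$.

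\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\{x^k\}$ be an infinite sequence
produced by Algorithm \ref{alg}. Then each accumulation point $\bar x\in U$ of
$\{x^k\}$ satisfies $\xi(\bar x)=0$ and is Pareto critical for \eqref{eq:miop}. If,
moreover,
\[
L_0:=\{x\in U:G_i(x)\preceq G_i(x^0),\ i=1,\ldots,m\}
\]
is bounded, then $\{x^k\}$ is bounded and has an accumulation point.
\end{theorem}

\begin{proof}
By \eqref{eq:armijo} and $\xi\le0$, every boundary function is nonincreasing along
$\{x^k\}$. Hence $\{x^k\}\subseteq L_0$, and the last assertion follows from the
Bolzano--Weierstrass theorem.

Now let a subsequence converge to $\bar x\in U$, and put $f:=\overline G_1$. By
monotonicity and continuity, $f(x^k)\ge f(\bar x)$ for all $k$. Let $K\subset U$ be a
closed ball of positive radius about $\bar x$, and take $\tau>0$ from Theorem
\ref{thm:step}. Fix any $w\in\R^n$. Whenever $x^k\in K$, we have $t_k\ge\tau$, and so
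\begin{equation}\label{eq:chain}
f(\bar x)-f(x^k)\le f(x^{k+1})-f(x^k)\le\sigma\tau\,\xi(x^k)\le\sigma\tau\,Q(x^k,w).
\end{equation}
Along the subsequence, the left side tends to $0$ and the right side to
$\sigma\tau\,Q(\bar x,w)$. Thus $Q(\bar x,w)\ge0$ for all $w$, that is,
$\xi(\bar x)=0$. Finally, by homogeneity,
\[
\max_i\,\ell_i(\bar x,w)=\lim_{\theta\downarrow0}\frac{Q(\bar x,\theta w)}{\theta}\ge0
\quad\text{for all }w\in\R^n,
\]
so $\bar x$ is Pareto critical.
\end{proof}

\begin{remark}\label{rem:count}
The same estimate bounds the number of iterations. Suppose that $L_0$ is compact
and $\epsilon>0$, and let $\tau$ correspond to $K=L_0$. Each update lowers
$\overline G_1$ by at least $\sigma\tau\epsilon$. Hence Algorithm \ref{alg} stops
after at most
$\bigl(\overline G_1(x^0)-\min_{L_0}\overline G_1\bigr)/(\sigma\tau\epsilon)$ updates.
\end{remark}

\section{An Example}\label{sec:example}
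This section justifies Remark \ref{rem:strict} and plays no part in the proof
above. Let $m=n=1$, $U=(-1,\infty)$, and
\[
G_1(x):=[e^x-x,\ e^x+1],\quad\text{so that}\quad
\nabla_{gH}G_1(x)=[e^x-1,\ e^x]\quad\text{and}\quad
\nabla^2_{gH}G_1(x)=[e^x,\ e^x].
\]
This IVM is strongly convex and satisfies the hypotheses of \cite{MGK}. Let $x>0$.
Then $Q(x,v)>0$ for $v>0$, and $Q(x,v)=(e^x-1)v+\frac12e^xv^2$ for $v\le0$. Hence
\[
v(x)=e^{-x}-1\in(-x,0)\quad\text{and}\quad\xi(x)=-\tfrac12e^{-x}(e^x-1)^2<0 .
\]
With $x^0=1$ and $\epsilon=0$, the iterates are therefore positive and decreasing.
Their limit $\bar x\ge0$ satisfies $\xi(\bar x)=0$ by Theorem \ref{thm:main}, so
$\bar x=0$. This point is Pareto optimal, since it is the only minimizer of
$\underline G_1$. However, $\nabla_{gH}G_1(0)\odot(-1)=[-1,0]$. If this interval
counted as strictly negative, the limit would not be Pareto critical. So the
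theorem has to be read with Definition \ref{def:crit}.

\section{Conclusion and Future Directions}\label{sec:concl}
We have reduced the convergence theorem of \cite{MGK} to a locally uniform bound on
the step length (Theorem \ref{thm:step}) and a limit in the chain
\eqref{eq:chain}. The argument also yields an iteration bound (Remark
\ref{rem:count}).

The proof uses only that each $q_i$ is continuous, positive for $v\neq0$, and
positively homogeneous of degree two. Under (A1), it therefore applies unchanged
to nonconvex objectives if the $gH$-Hessians in the model are replaced by positive
definite interval matrices that depend continuously on $x$. It would be
interesting to find an equally short treatment of quasi-Newton updates, whose
matrices depend on the earlier iterates and may degenerate.

\end{document}
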